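# One Call for a Sample, Nearly √d for a Transition: Limits of Simulating the Flow SDE with Approximate MeanFlow Models

Claude

*Autonomous unpublished manuscript*

## Abstract

MeanFlow generates a sample with one evaluation of an average velocity field. MeanFlow-SDE seeks the same economy for a transition of the marginal-preserving flow SDE, and attains pathwise error $O(h^{3/2-\epsilon})$ on an interval of length $h$, with constants that depend on the field and the dimension $d$. We study whether a better formula or additional calls can make such a guarantee uniform. Fix any positive noise level and any interval in $[0,1)$. For large $d$, every algorithm making at most $\sqrt d/\mathrm{polylog}(d)$ adaptive calls has error of order $h\sqrt d$ on some Gaussian mixture and some accurate model for it. This is the error obtained with no calls. The starting state is random, and the model is fixed before it is drawn. The model is approximate: its instantaneous velocity has mean squared error $\widetilde O(d^{-1/2})$, and each average velocity is within $o(1)$ of the exact one with probability $1-o(1)$. The proof rests on a **dose law** that predicts the exact probability flow of a random code from a few codewords. At the DDPM noise level, for intervals that stop short of the data, a known sampler matches the bound up to logarithms under a conditional accuracy assumption that our instances satisfy.

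## 1 Introduction

Flow matching (Lipman et al., 2023) generates samples by integrating a velocity field. MeanFlow (Geng et al., 2025) learns the integral itself, so one call transports a point across any time interval. Reinforcement fine-tuning also needs randomness, which is commonly supplied by an SDE with the same marginals as the flow (Liu et al., 2025).

MRFT (Anonymous, 2027) combines the two. Its MeanFlow-SDE transition replaces the velocity integral along the stochastic path by one average velocity, and its pathwise residual is $O(h^{3/2-\epsilon})$. The authors leave tighter residual bounds for one-step use to future work.

However, that estimate concerns a fixed field as $h\to0$, whereas few-step policies use intervals of constant length. This leads to our question: *How many calls to an accurate MeanFlow model are needed to reproduce one finite-interval transition of the flow SDE?*

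We show that nearly $\sqrt d$ calls are needed, even to beat the zero-call error by more than a constant factor. Our data law has exponentially many modes. Both the flow and the SDE commit to a mode at an unpredictable time. Until then, the SDE gradually forgets its starting direction, while the flow retains it. A sampler can imitate the forgetting by adding noise before a call, but the correct amount depends on the commitment time. It must guess that time to within about $d^{-1/2}$.

Our contributions are as follows:

- We prove an $\widetilde\Omega(\sqrt d)$ **lower bound** for arbitrary adaptive samplers with an approximate model, a random start, and any fixed noise level $a>0$. Below this budget, the best dimension-uniform error exponent in $h$ is $1$.
- We establish a **dose law** for the exact probability flow of a multi-rate random code. It shows that a model which reveals very little can still approximate the true average velocity.
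- We show that the bound is **tight up to logarithms** for $a=\sqrt2$ and a positive end time, under the conditional accuracy assumption (A3). The matching sampler, due to Chen et al. (2026), uses only instantaneous velocities.

## 2 Related Work

### 2.1 Stochastic Transitions from Few-Step Models

Preserving marginals alone is inexpensive, since one can transport to the data and add fresh noise. Flow-Map GRPO (Li et al., 2026) uses such anchors. It also shows that an exact SDE transition need not be a deterministic map plus independent Gaussian noise, without bounding the cost of general approximations. Meta Flow Maps (Potaptchik et al., 2026), Posterior Diamond Maps (Holderrieth et al., 2026), and Itô maps (Pan et al., 2026) instead train stochastic maps. Our result quantifies what can be lost by forgoing that training.

### 2.2 Query Complexity of Diffusion Sampling

Xun and Price (2026) hide the rate of a random code to prove that sampling needs $\widetilde\Omega(\sqrt d)$ score queries, and ask about extensions to distilled generators. Chen et al. (2026) and Wang and Zhang (2026) give matching samplers when the mean squared score error is about $d^{-1/2}$. Kou and Wang (2026) prove an $\widetilde\Omega(d^{1/3})$ bound on parallel rounds. These lower bounds concern sampling the data from scores, a task that one MeanFlow call solves.

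We borrow two devices from Wang and Zhang (2026) and Chen et al. (2026): spreading mass over codes of many rates, and suppressing codewords of small likelihood in the score. A score query inspects one noise level, while a MeanFlow call crosses all of them. The dose law and the comparison between flow and SDE overlaps address this difference.

## 3 Preliminaries

**Flow Matching.** Let $x_0\sim p_0$ and $x_1\sim\gamma=\mathcal N(0,I_d)$ be independent. Write $p_\tau$ for the law of $(1-\tau)x_0+\tau x_1$, and $v(x,\tau)$ for the conditional mean of $x_1-x_0$ given that this interpolant equals $x$.

**Flow SDE.** Fix $a>0$ and $0\le r<t<1$, and put $h=t-r$. With $\sigma_\tau^2=a^2\tau/(1-\tau)$, we run

$$\mathrm dx_\tau=\Big[v+\frac{\sigma_\tau^2}{2\tau}\big(x_\tau+(1-\tau)v\big)\Big]\mathrm d\tau+\sigma_\tau\,\mathrm d\bar W_\tau\tag{1}$$

backward from $x_t\sim p_t$ to $x_r$. The choice $a=\sqrt2$ is the DDPM reverse process.

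**MeanFlow.** For $0\le r'<t'\le1$, the field $u(x,r',t')$ averages $v$ over $[r',t']$ along the ODE trajectory through $x$ at time $t'$. We set $u(x,\tau,\tau)=v(x,\tau)$.

**Query Model.** A *model* is a measurable function $\hat u(x,r',t')$, defined for $r'\le t'$. It is *$\kappa$-accurate* if, for all $\tau$ and all $r'<t'$,

$$\mathbb E_{x\sim p_\tau}\|\hat u(x,\tau,\tau)-v(x,\tau)\|^2\le(\log d)^\kappa/\sqrt d,\tag{A1}$$

$$\mathbb P_{x\sim p_{t'}}\big(\|\hat u(x,r',t')-u(x,r',t')\|>d^{-1/20}\big)\le d^{-1/20}.\tag{A2}$$

Norms are Euclidean, so the natural scale of a velocity is $\sqrt d$. A *sampler* receives $x_t$, evaluates $\hat u$ at adaptively chosen arguments, and outputs $\hat x_r$. Its computation and randomness are unrestricted.

## 4 Main Results

We first state the bounds (Section 4.1). We then construct the data law (Section 4.2) and the model (Section 4.3), and prove the lower bound (Section 4.4).

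### 4.1 The Cost of One Transition

**Theorem 1** (Lower Bound for Flow SDE Transitions). *There is an absolute constant $\kappa$ with the following property. Fix $a>0$ and $0\le r<t<1$, and let $d\ge d_0(a,r,t)$. For every sampler making at most $\sqrt d/(\log d)^\kappa$ calls, there are a finite Gaussian mixture $p_0$ with $\mathbb E\|x_0\|^2\le10d$ and a $\kappa$-accurate model such that*

$$\mathbb P\big(\|\hat x_r-x_r\|\ge th\sqrt d/25\big)\ge0.98.$$

*Here $x_t\sim p_t$, and the bound holds under every coupling of $\hat x_r$ and $x_r$ given $x_t$.*

In particular, the sampler may know the whole Brownian path. MeanFlow-SDE makes its only call at $x_t$, so by (A2) it has error of this order even with the exact $u$. This is consistent with the $O(h^{3/2-\epsilon})$ estimate, which fixes the field before shrinking $h$.

**Proposition 1** (Matching Upper Bounds). *Suppose $\mathbb E\|x_0\|^2\le10d$.*

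*(i) The zero-call output $x_t+\int_t^r\sigma_\tau\,\mathrm d\bar W_\tau$ has root mean squared error at most $\big(4+\frac{a^2}{2(1-t)}\big)h\sqrt d$.*

*(ii) Let $a=\sqrt2$ and $r>0$. Suppose that, with probability at least $0.99$ over $x_t$,*

$$\sup_{r\le\tau<t}\mathbb E\big[\|\hat u(x_\tau,\tau,\tau)-v(x_\tau,\tau)\|^2\mid x_t\big]\le(\log d)^\kappa/\sqrt d.\tag{A3}$$

*Then a sampler with $\widetilde O(\sqrt d)$ calls can be coupled so that $\hat x_r=x_r$ with probability at least $0.97$. The instances in Theorem 1 can be chosen to satisfy (A3).*

The proof is in Appendix F.

### 4.2 A Code with Many Rates

Our data are $x_0=c+G$, where $c$ is a random center and $G\sim\gamma$ is independent. Change variables to

$$n_\tau=\sqrt{2(1-\tau)^2+\tau^2},\qquad z=x/n_\tau,\qquad b=(1-\tau)/n_\tau,\qquad s=1-b^2.$$

Given $c$, the normalized interpolant has law $\mathcal N(bc,sI_d)$. During generation, $b$ increases from $0$ to $\bar b=2^{-1/2}$. Let $b_0=b(t)$, $b_1=b(r)$ and $H=b_1-b_0$. Since $\mathrm db/\mathrm d\tau=-\tau/n_\tau^3$, we have $H\ge2^{-5/2}th$.

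Put

$$I(b)=-\tfrac12\log(1-b^2),\qquad R_-=d\,I(b_0+H/4),\qquad R_+=d\,I(b_0+H/2),$$

and $\Lambda=R_+-R_-\asymp d$. The *atoms* $(c_i,R_i)$ form a Poisson process on $\mathbb R^d\times[R_-,R_+]$ with intensity $\Lambda^{-1}e^R\,\gamma(\mathrm dc)\,\mathrm dR$. Each has a *threshold* $\theta_i$, defined by $d\,I(\theta_i)=R_i$. The center law is proportional to

$$\alpha\gamma+\sum_ie^{-R_i}\delta_{c_i},\qquad\alpha=1/100.$$

With $e_i=c_i-bz$, define

$$W_i(z,b)=\exp\Big(d\,I(b)-R_i+\frac{\|c_i\|^2}2-\frac{\|e_i\|^2}{2s}\Big),\tag{2}$$

$$Z=\alpha+\sum_iW_i,\qquad V=\sum_iW_ie_i,\qquad F=\frac V{sZ},\qquad W_*=\max_iW_i.$$

The marginal $P_b$ of $z$ is proportional to $Z(\cdot,b)\gamma$ and has score $bF-z$. The component with center $c$ moves with velocity $(c-bz)/s$, and $F$ is the posterior average of these velocities. Hence

$$v=\frac{\mathrm dn_\tau}{\mathrm d\tau}\,z+n_\tau\frac{\mathrm db}{\mathrm d\tau}\,F.\tag{3}$$

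Set $\lambda=a^2/2$. Since $\sigma_\tau^2|\mathrm d\tau|/n_\tau^2=2\lambda\,\mathrm db/b$, the flow and the SDE become

$$\mathrm dz_b=F\,\mathrm db,\qquad\mathrm dz_b=\big((1+\lambda)F-\lambda z_b/b\big)\,\mathrm db+\sqrt{2\lambda/b}\,\mathrm dB_b.\tag{4}$$

### 4.3 The Dose Law

Let $L=\log d$, $w=L^2/\sqrt d$ and $\eta=d^{-1/4}$. For $R$ uniform on $[R_-,R_+]$, put

$$\bar Z(b)=\alpha+\mathbb P\big(R>d\,I(b)\big),\qquad k(b)=\frac{bd}{s\bar Z(b)}.$$

An atom is *punctual* for $z$ if $W_i(z,b)<d^{-5}$ whenever $|b-\theta_i|>w$. For a path starting from $z$ at time $\beta$, its *dose* and *total dose* are

$$Q_i(b)=\int_\beta^bk(b')W_i(z,b')\,\mathrm db',\qquad D_i=Q_i(\bar b).\tag{5}$$

The point $z$ is held fixed in this integral. To motivate the definition, note that an atom attracts the flow and thereby raises its own log weight at rate about $kW_i$. Solving that equation multiplies its weight by $1/(1-Q_i)$, which suggests commitment when the dose reaches one.

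For a call $(x,r',t')$ with $r'<t'$, let $z=x/n_{t'}$ and $\beta=b(t')$. Define a path $\hat z$ as follows, breaking ties by $R_i$.

1. If $W_*(z,\beta)\ge\eta$, select the heaviest atom and set $\hat T=\beta$.
2. Otherwise, select the first punctual atom whose dose reaches $1$, and let $\hat T$ be that time. If there is none, set $\hat T=\infty$.
3. Keep $\hat z_b=z$ until $\hat T$. Afterwards, solve $\mathrm d\hat z_b/\mathrm db=(c_i-b\hat z_b)/s$ for the selected atom.

The model returns $\hat u=(x-n_{r'}\hat z_{b(r')})/(t'-r')$. For $r'=t'$, it returns Eq. 3 with $F$ replaced by

$$\hat F=\frac{\sum_{W_i>d^{-1/2}}W_ie_i}{s\big(\bar Z+\sum_{W_i>d^{-1/2}}W_i\big)}.$$

**Proposition 2** (Dose Law). *For a sufficiently large absolute constant $\kappa$, this model is $\kappa$-accurate with probability $1-o(1)$ over the atoms.*

The proof is in Appendix D.

### 4.4 Why Calls Miss the SDE Endpoint

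An atom is *visible* to a call if $W_i(z,\beta)>d^{-1/2}$, or if it is punctual and $D_i\ge1$. Deleting invisible atoms does not change the answer. An atom is *aligned* with $y$ if

$$\big|\langle c_i,y\rangle-d\,\theta_i(b_0/\theta_i)^\lambda\big|\le L^{\kappa_0}\sqrt d,\tag{6}$$

where $\kappa_0$ is a sufficiently large absolute constant.

**Proposition 3** (Aligned Atoms).

*(i) Run the SDE from $y=z_{b_0}\sim P_{b_0}$. With probability at least $1/(1+\alpha)-o(1)$ over the atoms and the path, $\|z_{b_1}\|=(1+o(1))\sqrt d$ and some atom aligned with $y$ has $\cos(z_{b_1},c_i)=b_1+o(1)$.*

*(ii) Fix any call and any $y$ with $\|y\|\le2\sqrt d$. The expected number of visible atoms aligned with $y$ is $\widetilde O(d^{-1/2})$.*

The proof is in Appendix E.

*Proof of Theorem 1.* By the last assertion of Lemma 1, we may analyze the sampler with $y\sim\gamma$ independent of the atoms, at a cost of $o(1)$ in probability. Given $y$, the aligned and unaligned atoms are independent Poisson processes.

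Run the sampler with all aligned atoms deleted from the model. Given $y$, the calls and the output of this run are independent of the aligned atoms. For large $\kappa$, Proposition 3(ii) and a union bound show that no aligned atom is visible to these calls, with probability $1-o(1)$. On that event the real run is identical.

For a fixed vector $X\neq0$, the spherical cap bound gives $\gamma\{c:\cos(X,c)\ge q\}\le e^{-(d-1)I(q)}$ for $0\le q<1$. Take $q=b_0+9H/16$. The expected number of aligned atoms in this cap around the output is at most $e^{R_+-(d-1)I(q)}=o(1)$.

If this cap contains no aligned atom and Proposition 3(i) holds, the angle between $\hat x_r$ and $x_r$ is at least $3H/8$. Therefore

$$\|\hat x_r-x_r\|\ge(1-o(1))\,n_r\sqrt d\,\sin(3H/8)\ge th\sqrt d/25,$$

using $n_r\ge\sqrt{2/3}$. The bound also holds if $\hat x_r=0$.

One failure event concerns only the sampler and the other only the SDE, so their probabilities do not depend on the coupling. Averaged over the atoms, they sum to at most $1/101+o(1)$. With probability $1-o(1)$, the model is accurate and all $\|c_i\|\le3\sqrt d$ (Appendix A), which gives the moment bound. Some such instance has total failure probability at most $0.02$. ∎

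## 5 Conclusion

A model that generates data in one call can still need nearly $\sqrt d$ calls to reproduce a single flow SDE transition. In the setting of Proposition 1(ii), average velocities therefore save at most logarithmic factors over instantaneous ones. The result concerns fidelity to the SDE and does not limit the reward attainable with other stochastic transitions. We have not proved a lower bound for general samplers with an exact model or with inverse flow calls, nor a matching upper bound for $a\ne\sqrt2$.

## Appendix Overview

**Appendix A** records notation and Poisson identities. **Appendix B** controls the atoms along exact paths. **Appendix C** transfers tail bounds to a fixed instance. **Appendix D** proves the dose law. **Appendix E** analyzes aligned atoms. **Appendix F** proves the upper bounds.

## A Notation and Poisson Identities

Constants may depend on $a,r,t$, and $\widetilde O$ also hides an absolute power of $L$. A probability is *negligible* if it is $d^{-\omega(1)}$. The *grid* is a set of times in $[0,\bar b]$ with mesh $d^{-40}$. Put $\delta=d^{-1/9}$ and $V_{-i}=V-W_ie_i$. An atom is *heavy* if $W_i\ge1/d$.

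The expected number of atoms is at most $2^{d/2}$, and $\gamma\{\|c\|>3\sqrt d\}\le e^{-2d}$. The total atomic mass has mean $1$ and variance at most $e^{-R_-}$. Outside an exponentially unlikely event, which we discard,

$$\|c_i\|\le3\sqrt d\ \text{ for all }i,\qquad P_b\le Z\gamma,\qquad\|F\|+\|\hat F\|\le C(\sqrt d+\|z\|).$$

For fixed $(z,b)$ and $f\ge0$, the definition of the intensity gives

$$\mathbb E\sum_iW_if(c_i,R_i)=\mathbb Ef(c,R),\qquad c\sim\mathcal N(bz,sI_d),\quad R\sim\mathrm{Unif}[R_-,R_+],\tag{A.1}$$

with $c$ and $R$ independent. Given $c$, the logarithm of any weight or nonzero dose is uniform on an interval of length $\Lambda$. Consequently,

$$\mathbb E\,\#\{i:W_i\ge x\}\le\frac1{\Lambda x},\qquad\mathbb E\sum_{W_i\le x}W_i^2\le\frac x\Lambda.\tag{A.2}$$

A punctual atom receives dose $O(d^{-4})$ outside its window $[\theta_i-w,\theta_i+w]$. If $Q_i(b)\ge x\ge1/2$, it therefore satisfies

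$$1\le\frac2x\int_{|b'-\theta_i|\le w}k(b')W_i(z,b')\,\mathrm db'.\tag{A.3}$$

Sum this inequality over atoms, apply Eq. A.1 at each $b'$, and use $k=O(\Lambda)$. For every interval $J$ and $x'>x\ge1/2$, this gives

$$\mathbb E\,\#\{\text{punctual }i:Q_i(b)\in[x,x'],\ \theta_i\in J\}\le C(|J|+w)\frac{\log(x'/x)}x.\tag{A.4}$$

In the *null experiment*, $z\sim\gamma$ is independent of the atoms. The *planted experiment* adds, with probability $1/(1+\alpha)$, one further atom drawn as in Eq. A.1. By the Mecke formula (Last and Penrose, 2017), its density relative to the null experiment is $Z/(1+\alpha)$. Since the total mass concentrates, it is within $e^{-\Omega(d)}$ in total variation of drawing the atoms and then $z\sim P_b$.

An atom *fits* $z$ at $b$ if $\|c_i\|^2=d+O(L\sqrt d)$ and $\langle c_i,z\rangle=bd+O(L\sqrt d)$. If also $\|z\|^2=d+O(L\sqrt d)$, then $\|e_i\|^2=sd+O(L\sqrt d)$ and $\langle e_i,z\rangle=O(L\sqrt d)$. Eq. 2 then yields

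$$\log W_i=d\big(I(b)-I(\theta_i)\big)+O(L\sqrt d),\tag{A.5}$$

$$\partial_b\log W_i=\frac{bd+\langle e_i,z\rangle}s-\frac{b\|e_i\|^2}{s^2}=O(L\sqrt d).\tag{A.6}$$

## B Regularity Along Exact Paths

**Lemma 1.** *Let $z_b$ be the flow on $[0,\bar b]$ or the SDE on $[b_0,b_1]$, with marginals $P_b$. Except with negligible probability over the atoms and the path, the following hold for every $b$, with $z=z_b$ and $M=d^{-1/2}+\sqrt d\,W_*$.*

*(a) $\|z\|^2=d+O(L\sqrt d)$ and $Z-W_*\le e^{L^2}$.*

*(b) For every $x\ge1/d$, with $m=\min(x,W_*)$,*

$$\alpha+\sum_{W_i\le x}W_i=\bar Z+\widetilde O(d^{-1/2}+m),\qquad\Big\|\sum_{W_i\le x}W_ie_i\Big\|=\widetilde O(d^{-1/2}+\sqrt d\,m).$$

*(c) Suppose $W_i(z,b')\ge d^{-5}$, and either $b'=b$ or $W_*(z,b)\le1$. Then atom $i$ fits $z$ at $b'$, and $\langle c_i-b'z,V_{-i}(z,b)\rangle=\widetilde O(M)$.*

*(d) If $W_*(z,b)\le1$, every atom is punctual for $z$.*

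*Moreover, the joint law of the atoms and $z_{b_0}$ is within $o(1)$ in total variation of the null experiment.*

*Proof.* **Step 1: a fixed time in the null experiment.** Gaussian concentration gives the norm bound, and Markov's inequality gives $Z\le e^{L^2}/2$. By Eq. A.2, the number of weights above $1/(2d)$ is Poisson with bounded mean. It exceeds $L$ with negligible probability.

Consider the remaining atoms. By Eq. A.1, their two sums in (b) have means $\mathbb E\varphi(c)$ and $\mathbb E[(c-bz)\varphi(c)]$, where $\varphi(c)=\mathbb P_R(W\le1/(2d))$. This is a $\Lambda^{-1}$-Lipschitz function of $\log W+R$. The latter depends only on $c$, with mean $d\,I(b)+O(L\sqrt d)$ and variance $O(d)$. Hence

$$\alpha+\mathbb E\varphi=\bar Z+\widetilde O(d^{-1/2}),\qquad\|\mathbb E[(c-bz)\varphi]\|\le\sqrt{\operatorname{Var}\varphi}=O(d^{-1/2}).$$

Restricting to $\|c_i\|\le3\sqrt d$ changes these means negligibly. The vector summands then have norm $O(d^{-1/2})$ and, by Eq. A.2, total variance $O(1/d)$. Bernstein's inequality in Hilbert space (Pinelis, 1994) bounds the fluctuation by $O(L^2d^{-1/2})$, except with negligible probability. The scalar sum is handled likewise. Adding back at most $L$ atoms proves (b).

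The expected number of atoms with $W_i(z,b')\ge d^{-5}/2$ at some grid time $b'$ is polynomial in $d$. By Eq. A.1, the expected number that fail to fit at such a time is negligible. Condition on $z$ and on all triples $(\|c_j\|,\langle c_j,z\rangle,R_j)$, which determine the weights. The components of the $c_j$ orthogonal to $z$ then have independent uniform directions. For a fitting atom, the component of $c_i-b'z$ along $z$ has length $O(L)$. Concentration on the sphere therefore gives

$$\langle c_i-b'z,V_{-i}\rangle=O(L\|V_{-i}\|)=\widetilde O(M),$$

which is (c). All weights at grid times are at most $e^{L^2}$ by Markov's inequality. For the atoms just considered, Eq. A.5 then gives $|b'-\theta_i|=O(L/\sqrt d)$, which is (d).

At $b_0$ we have $\bar Z=1+\alpha$, so the density $Z/(1+\alpha)$ is at least $1-o(1)$ with probability $1-o(1)$. This proves the last assertion.

**Step 2: a fixed time under $P_b$.** The planted atom fits at $b$, except with negligible probability, and its orthogonal direction is uniform. Adding it preserves (a), (b), and the case $b'=b$ of (c). The other claims are needed only where $W_*\le2$. There $Z=\widetilde O(1)$ by (b), so they transfer from Step 1 through $P_b\le Z\gamma$.

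**Step 3: all times.** Take a union bound over the grid. The drift has linear growth, so the path oscillates by at most $d^{-15}$ in each cell, except with negligible probability. Moving $b$ and $b'$ to the grid thus changes every weight by a factor $1+O(d^{-14})$. The factors of two above absorb this change. ∎

By Markov's inequality, for all but a negligible fraction of instances, the failure probability over the path alone is negligible. Failures contribute negligibly to the expected errors below, because the fields have linear growth.

## C Tail Bounds for a Fixed Instance

**Lemma 2.** *With probability $1-o(1)$ over the atoms, the following hold for all $\beta\le b$ and $x\in[1/d,e^{2L^2}]$. Probabilities are over $z\sim\gamma$.*

*(a) $\mathbb P(W_*(z,b)\ge x)\le C/(dx)$.*

*(b) With probability $1-O(\delta)$, no punctual atom has $D_i\ge1/\delta$ or $|D_i-1|\le\delta$, and no two punctual atoms with total doses at least $1-\delta$ have $|\theta_i-\theta_j|\le\delta$.*

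*(c) The probability that some punctual atom has $|Q_i(b)-1|\le\delta$ and $|\theta_i-b|\le w$ is $O(\delta w)$.*

*Proof.* Fix the parameters and average over the atoms. Eq. A.2 gives (a). Eq. A.4 gives (c) and, after summing over dyadic dose ranges, the single-atom claims in (b). For pairs, cover $[b_0,b_1]$ by $O(1/\delta)$ overlapping intervals of length $2\delta$. The number of relevant thresholds in each is Poisson with mean $O(\delta)$, so some interval contains two with probability $O(\delta)$.

Adding an atom $(c,R)$ changes any of these $\gamma$-probabilities by at most

$$\gamma\{z:W\ge1/(2d)\ \text{or}\ D\ge1/2\}\le Cde^{-R},$$

since $\int W\,\mathrm d\gamma=e^{-R}$. The Poisson Poincaré inequality bounds a variance by the expected squared effect of adding one point, integrated against the intensity (Last and Penrose, 2017). Each variance is thus at most $Cd^2e^{-R_-}$. Chebyshev's inequality gives the bounds simultaneously for grid times and dyadic $x\ge1/(2d)$. The same argument applies with slightly widened events, replacing $\delta,w$ by $2\delta,2w$.

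For $\|z\|\le2\sqrt d$, log weights are $O(d)$-Lipschitz in $b$. This extends (a) to all times. Applying (a) at $O(d)$ times shows that $\sup_bW_*\le d^{10}$ with probability $1-O(d^{-9})$. On that event, moving $\beta,b$ to the grid changes each dose by at most $d^{-20}$, which extends (b) and (c). ∎

## D Proof of the Dose Law

Fix an instance for which Lemma 2 holds and Lemma 1 fails with negligible probability over the path. We work on paths satisfying Lemma 1. Where $W_*\le\eta$, part (b) gives $Z=\bar Z(1+\widetilde O(\eta))\le2$, so $P_b\le2\gamma$ there. In general, $Z=\widetilde O(1+W_*)$. Lemma 2(a) therefore gives, at every time,

$$\mathbb E[M;\,W_*\le\eta]=\widetilde O(d^{-1/2}),\qquad\mathbb P\big(\eta\le W_*\le e^{2L^2}\big)=\widetilde O(d^{-3/4}).\tag{D.1}$$

### D.1 Instantaneous Velocity

Apply Lemma 1(b) with $x=d^{-1/2}$ and $m=\min(W_*,d^{-1/2})$. The numerators of $F$ and $\hat F$ differ by $\widetilde O(d^{-1/2}+\sqrt d\,m)$, and their denominators differ by $\widetilde O(d^{-1/2})$. Also, $\|\hat F\|=O(\sqrt d)$, and $\hat F$ vanishes unless $m=d^{-1/2}$. Thus $\|F-\hat F\|=\widetilde O(d^{-1/2}+\sqrt d\,m)/Z$. Since $Z\ge\alpha$,

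$$Z\|F-\hat F\|^2=\widetilde O(1/d+d\,m^2).\tag{D.2}$$

Lemma 2(a) gives $\mathbb E_\gamma m^2=O(d^{-3/2})$. Together with $P_b\le Z\gamma$ and Eq. 3, this proves (A1).

### D.2 Commitment Is Permanent

We have $\nabla_z\log W_j=be_j/s$. By Eq. A.6 and Lemma 1(c), every heavy atom satisfies, along the exact flow,

$$\frac{\mathrm d}{\mathrm db}\log W_j=\frac{bd}s\,\frac{W_j}Z+\widetilde O(\sqrt d).$$

Suppose $W_i\ge\eta$ and $W_j\le W_i/2$ for all $j\ne i$. Then $b\ge b_0$ by Eq. A.5, and $W_i/Z\ge\eta/\widetilde O(1)$. The first term for atom $i$ is at least $d^{3/4}/\widetilde O(1)$ and dominates the error. Hence $W_i$ is strictly increasing, and so is $W_i/W_j$ whenever it equals $2$. Both inequalities therefore persist at all later times.

### D.3 The Flow Before Commitment

Fix $\beta$ and suppose $W_*(z_\beta,\beta)<\eta$. Let $T$ be the first later time with $W_*(z_T,T)=\eta$, or $\infty$ if there is none, and put $\bar T=\min(T,\bar b)$. By Eq. D.1 and Lemma 2(b), we lose probability $O(\delta)$ by assuming that $\int_\beta^{\bar T}M\,\mathrm db\le\eta$ and that $z_\beta$ has the properties in Lemma 2(b). Write

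$$W_i^0(b)=W_i(z_\beta,b),\qquad W_i^1(b)=W_i(z_b,b),\qquad X_i(b)=\int_\beta^bkW_i^1\,\mathrm db'.$$

Fix $b_*\in[\beta,\bar T]$ and consider $f(b)=\log W_i(z_b,b_*)$ on $[\beta,b_*]$. Its derivative is

$$f'(b)=\frac{b_*}{(1-b_*^2)sZ}\big\langle c_i-b_*z_b,\ W_i^1(b)e_i+V_{-i}\big\rangle.$$

Suppose $f(b)\ge-5L$. By Lemma 1(c), the term containing $V_{-i}$ is $\widetilde O(M)$. If $W_i^1(b)<d^{-5}$, the other term and $X_i'(b)$ are both $O(d^{-4})$. Otherwise, Lemma 1(d) gives $|b-b_*|\le2w$, and fitting gives $\langle c_i-b_*z_b,e_i\rangle=sd(1+O(w))$. In both cases,

$$f'=(1+\widetilde O(\eta))X_i'+\widetilde O(M)\qquad\text{wherever }f\ge-5L.\tag{D.3}$$

If $W_i^0(b_*)\ge d^{-4}$, then $f$ starts at or above $-4L$ and can decrease by only $\widetilde O(\eta)$. So Eq. D.3 applies throughout. Since $f(b_*)\le0$, it gives $X_i(b_*)=O(L)$ and

$$W_i^1e^{-X_i}=(1+\widetilde O(\eta))\,W_i^0\qquad\text{at }b_*.\tag{D.4}$$

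If instead $W_i^0(b_*)<d^{-4}$ and $X_i(b_*)\le L$, applying Eq. D.3 to $\max(f,-5L)$ gives $W_i^1e^{-X_i}=O(d^{-4})$ at $b_*$.

Now use $kW_i^1e^{-X_i}=(1-e^{-X_i})'$. Integrating Eq. D.4 against $k$ over the times with $W_i^0\ge d^{-4}$, and noting that the other times contribute $O(d^{-3})$ to the dose, gives

$$Q_i(\bar T)\le1+\widetilde O(\eta).\tag{D.5}$$

As long as $X_i\le L$, integration over all times gives

$$e^{-X_i(b)}=1-Q_i(b)+\widetilde O(\eta).\tag{D.6}$$

We also need to bound $W_i^0$. By Lemma 1(c,d) and Eq. A.6, a value $W_i^0(b)\ge d^{-4}$ can occur only in the atom's window, and it persists within a factor of two for a further time $\Omega(1/(L\sqrt d))$. Since $k\asymp d$ there and $D_i<1/\delta$, we obtain $W_i^0=\widetilde O(d^{-1/2}/\delta)$ on $[\beta,\bar b]$.

Suppose $b\le\bar T$ and $Q_i(b)\le1-\delta$. Eq. D.6 and continuity keep $X_i$ below $\log(2/\delta)<L$ up to time $b$. Hence

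$$Q_i(b)\le1-\delta\quad\Longrightarrow\quad W_i^1(b)=\widetilde O(d^{-1/2}\delta^{-2})<\eta/2.\tag{D.7}$$

### D.4 The Model Selects the Correct Atom

If $T=\infty$, Eq. D.5 and Lemma 2(b) give $D_j<1-\delta$ for all $j$. Thus $\hat T=\infty$ as well.

Otherwise, let $W_i^1(T)=\eta$. By Eq. D.7, $Q_i(T)>1-\delta$, so $D_i>1+\delta$. By Lemma 1(d), $|T-\theta_i|\le w$. Any other atom of weight at least $\eta/2$ at $T$ would have the same properties, contradicting Lemma 2(b). Appendix D.2 thus applies to atom $i$ from time $T$ onward.

Every atom that reaches dose $1$ has total dose above $1+\delta$, and so reaches dose $1$ inside its window. The thresholds of these atoms are more than $\delta\gg w$ apart. If one of them, $j$, preceded $i$, then $Q_j(T)>1+\delta/2$, contradicting Eq. D.5. The model therefore selects $i$. Moreover, every $b$ between $T$ and $\hat T$ satisfies

$$|Q_i(b)-1|\le\delta,\qquad|b-\theta_i|\le w.\tag{D.8}$$

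It remains to consider other starting weights. By Eq. D.1, we may discard starts with $\eta\le W_*\le e^{2L^2}$. If $W_*>e^{2L^2}$ at the start, set $T=\hat T=\beta$. The selected atom then stays heaviest by Lemma 1(a) and Appendix D.2.

Let $\mathcal G$ be the event on which all these conclusions hold, so that $\mathbb P(\mathcal G^c)=O(\delta)$. For fixed $b\ge\beta$, put

$$E_b=\big\|F(z_b,b)-\mathbf 1\{b\ge\hat T\}(c_i-bz_b)/s\big\|=O(\sqrt d).$$

The following four cases cover $\mathcal G$.

- If $b<\min(T,\hat T)$, then $E_b=\widetilde O(M)$. By Eq. D.1, this contributes $\widetilde O(d^{-1/2})$ to the mean.
- If $b\ge\hat T$ and $W_*>e^{2L^2}$, then $E_b=O(\sqrt d\,e^{-L^2})$ by Lemma 1(a).
- The case $\eta\le W_*\le e^{2L^2}$ contributes $\widetilde O(d^{-1/4})$ by Eq. D.1.
- The case that $b$ lies between $T$ and $\hat T$ contributes $O(\sqrt d\,\delta w)=\widetilde O(\delta)$, by Eq. D.8 and Lemma 2(c).

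Thus $\mathbb E[E_b;\mathcal G]=\widetilde O(\delta)$ uniformly in $b$. The derivative of $\hat z_b-z_b$ has norm at most $E_b+2\|\hat z_b-z_b\|$. By Grönwall's inequality, the position and velocity errors both have mean $\widetilde O(\delta)$ on $\mathcal G$. Averaging Eq. 3 over $[r',t']$ gives $\mathbb E[\|\hat u-u\|;\mathcal G]=\widetilde O(\delta)$. Markov's inequality bounds the probability in (A2) by $\widetilde O(d^{1/20-1/9})\le d^{-1/20}$. This proves Proposition 2. ∎

## E Analysis of Aligned Atoms

### E.1 The SDE Selects an Aligned Atom

Here probabilities include the atoms, and we work on paths satisfying Lemma 1. By the planted experiment and Eq. A.5, some atom $i$ is heavy at $b_1$ with probability at least $1/(1+\alpha)-o(1)$. It fits $z_{b_1}$, which gives the required cosine. We show that it is aligned with $z_{b_0}$.

Call atom $j$ *settled* at $b$ if it is heavy and $b\ge\theta_j+w$. By Eq. A.5, a settled atom has weight above $e^{2L^2}$. Weights are continuous along the path, so an atom that is ever settled is settled throughout $[\theta_j+w,b_1]$. By Lemma 1(a), at most one atom is settled at $b_1$. Thus atom $i$ is settled from $b_*=\theta_i+w$ onward, and no atom is settled earlier.

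At a fixed time, Lemma 1(b) gives $\|F\|=\widetilde O(d^{-1/2}+\sqrt d\min(W_*,1))$. In the planted experiment, the original atoms contribute $\widetilde O(1/d)$ to $\mathbb E\min(W_*,1)$, by Eq. A.2. The planted atom is heavy but unsettled only if its threshold is within $w$ of $b$, which has probability $O(w)$. Hence $\mathbb E[\|F\|;\text{no atom is settled}]=\widetilde O(1)$. By Markov's inequality, except with probability $o(1)$,

$$\int_{b_0}^{b_*}\|F(z_b,b)\|\,\mathrm db=\widetilde O(1).$$

For fixed atoms, the SDE has smooth Lipschitz drift and smooth positive marginals. Time reversal (Haussmann and Pardoux, 1986) negates the drift and adds the diffusion rate times the score. In the clock $\zeta=\log(b_1/b)$, this gives

$$\mathrm dz=\big(-\lambda z+(\lambda-1)bF\big)\,\mathrm d\zeta+\sqrt{2\lambda}\,\mathrm d\widetilde B_\zeta,$$

where $\widetilde B$ is independent of $z_{b_1}$. Both $c_i$ and $b_*$ are determined by $z_{b_1}$. Variation of constants yields

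$$\langle c_i,z_{b_0}\rangle=(b_0/b_*)^\lambda\langle c_i,z_{b_*}\rangle+O\Big(\sqrt d\int_{b_0}^{b_*}\|F\|\,\mathrm db\Big)+\xi,$$

where $\xi$ is conditionally a centered Gaussian of variance $O(d)$. Since atom $i$ fits at $b_*$, the right side equals $d\,\theta_i(b_0/\theta_i)^\lambda+\widetilde O(\sqrt d)$, except with probability $o(1)$. This proves Proposition 3(i) and fixes $\kappa_0$.

### E.2 A Call Rarely Sees an Aligned Atom

By Eq. A.2, the expected number of atoms with $W_i(z,\beta)>d^{-1/2}$ is $O(d^{-1/2})$. It remains to count punctual aligned atoms with $D_i\ge1$.

If an aligned atom has $|\theta_i-b|\le w$, its center lies in the slab

$$S_b=\big\{c:|\langle c,y\rangle-d\,b(b_0/b)^\lambda|\le L^{\kappa_0+3}\sqrt d\big\}.$$

Apply Eqs. A.3 and A.1 to each range $D_i\in[2^j,2^{j+1})$, $j\ge0$, and integrate over $R$ first. The expected count is at most

$$C\sum_{j\ge0}2^{-j}\int_{b_0}^{b_1}\mathcal N(bz,sI_d)(S_b)\,\mathrm db.$$

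Under this Gaussian, $\langle c,y\rangle$ has mean $b\langle z,y\rangle$ and variance at most $4d$. The integrand is negligible unless

$$\big|\langle z,y\rangle/d-(b_0/b)^\lambda\big|=\widetilde O(d^{-1/2}).$$

The first term does not depend on $b$. The derivative of the second is bounded away from zero, because $\lambda>0$. These times therefore form a set of length $\widetilde O(d^{-1/2})$, uniformly in $z$. This proves Proposition 3(ii). ∎

## F Proof of the Upper Bounds

**Zero calls.** Jensen's inequality gives $\mathbb E\|v\|^2\le11d$. The vector $x_\tau+(1-\tau)v$ is a conditional mean of $x_1$, so its second moment is at most $d$. Integrating the drift in Eq. 1 proves Proposition 1(i).

**The matching sampler.** We use Theorem 1.1 of Chen et al. (2026). Let $\pi$ have second moment at most $d$, let $q_0,\varepsilon\in(0,1)$ and $\rho\in(0,1]$, and put $\ell=C\log(2d/(\rho q_0\varepsilon))$. Suppose that, for every $q\ge q_0$, the score of $\pi*\mathcal N(0,qI_d)$ is available with mean squared error at most $\varepsilon_{\rm sc}^2/q$. Then $(\sqrt d+\rho d)\ell^6$ queries sample $\pi*\mathcal N(0,q_0I_d)$ within total variation $\varepsilon+\varepsilon_{\rm sc}\ell^3/\sqrt\rho$.

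For $a=\sqrt2$, put $\omega_\tau=(1-\tau)^2/\tau^2$. The DDPM process can be realized as $U_\tau:=(1-\tau)x_\tau/\tau^2=\omega_\tau x_0+B_{\omega_\tau}$, with $B$ a Brownian motion independent of $x_0$. Let $\pi$ be the posterior of $x_0$ given $x_t$, and set $q=1/(\omega_\tau-\omega_t)$. Given $x_t$, the vector $q(U_\tau-U_t)$ has law $\pi*\mathcal N(0,qI_d)$ and determines $x_\tau$.

The corresponding posterior mean is $x_\tau-\tau v(x_\tau,\tau)$. By Tweedie's formula, one call supplies one score query. Since $\tau^2/q\le1$, (A3) gives $\varepsilon_{\rm sc}^2\le L^\kappa/\sqrt d$. With probability at least $0.99$, $\pi$ has second moment at most $1000d$. Rescale by a constant and take $\varepsilon=0.005$ and $\rho=L^{\kappa+7}/\sqrt d$. The sampler makes $\widetilde O(\sqrt d)$ calls, and its total variation error averaged over $x_t$ is at most $0.03$ for large $d$.

**Our instances satisfy (A3).** When $\lambda=1$, the law of $z_b$ given $z_{b_0}=y$ is

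$$\frac{Z(z,b)}{Z(y,b_0)}\,\gamma_{b,y}(\mathrm dz),\qquad\gamma_{b,y}=\mathcal N\big(b_0y/b,\,(1-b_0^2/b^2)I_d\big).$$

Except for a negligible set of instances and starts, the conditional probability that the path ever violates Lemma 1 is negligible. Since $Z(y,b_0)\ge\alpha$, Eq. D.2 reduces (A3) to Lemma 2(a) with $\gamma_{b,y}$ in place of $\gamma$, for $x\in[1/d,d^{-1/2}]$.

By Lemma 1, we may take $y$ independent of the atoms, with $\|y\|^2=d+O(L\sqrt d)$. Eq. A.2 bounds the mean of $\gamma_{b,y}\{W_*\ge x\}$ by $1/(\Lambda x)$. The semigroup identity $\int W(z,b)\,\gamma_{b,y}(\mathrm dz)=W(y,b_0)$ shows that adding one atom changes this probability by at most $\min(1,2dW(y,b_0))$, for $x\ge1/(2d)$.

By the Poincaré inequality and Eq. A.1, the variance is at most $2d\,\mathbb E\min(1,2dW(y,b_0))$, where the expectation is over an atom planted at $(y,b_0)$. This is negligible by Eq. A.5, since every threshold is at least $b_0+H/4$. A union bound covers grid times and dyadic $x$. Coupling the laws $\gamma_{b,y}$ through one Gaussian vector extends the bound to all $b$.

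Thus (A3) holds for a $1-o(1)$ fraction of instances and can be included in the final selection in the proof of Theorem 1. ∎
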